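# A short facet proof for the lifted subadditive inequalities of the multiple probabilistic covering location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main polyhedral theorem of Wang, Chen and Ljubić (2025) on the multiple probabilistic covering location problem. It states that their lifted subadditive inequalities are valid for the mixed integer set associated with one customer, and that they define facets whenever some location covers that customer with certainty. We give a short, self-contained proof with no lifting. When coverage is measured relative to one base solution, the three kinds of terms in the inequality become secants of functions given by a single formula. One chain of inequalities then gives both validity and the tight points, and three comparisons of tight points give the facet property. The same chain shows exactly when the inequality fails to define a facet.

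**Keywords:** covering location, facets, union bound, mixed integer programming

## 1 Introduction

Covering location models, such as that of Church and ReVelle (1974), ask where to put a limited number of facilities so as to reach as much demand as possible. In the multiple probabilistic covering location problem (MPCLP) of Berman et al. (2019), a facility reaches a customer only with a given probability, and several facilities may share a location.

Álvarez-Miranda and Sinnl (2019) solved the MPCLP by branch-and-cut, with a binary variable for each possible facility. Wang et al. (2025) obtained a faster algorithm from a model with one integer variable and one indicator per location. The most effective of their new cuts are the *lifted subadditive inequalities*, whose facet property is their Theorem 4.5. Their proof first establishes an inequality for a restricted set, then lifts it, and finally tabulates seven families of tight points.

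### 1.1 Contributions and outline

Our aim is a simpler proof of that theorem, including the validity of the inequalities.

- We prove the theorem under its original hypotheses, using only a secant bound and the union bound. Both are proved below.
- We use the same argument to find the dimension of the face when no location gives full coverage. This yields a necessary and sufficient facet condition.

Section 2 introduces the set and the inequalities. Section 3 gives the proof and compares it with the original one. Section 4 concludes.

### 1.2 Polyhedral approaches

We first recall the work on binary variables. Nemhauser and Wolsey (1981) linearized a nondecreasing submodular function by bounding it by its value at a base set plus the individual marginal gains. Steps (a) and (b) of our chain (3) are this idea, applied to whole locations. Wu and Küçükyavuz (2015) studied facet conditions for such inequalities in influence maximization. Ahmed and Atamtürk (2011) and Shi et al. (2022) strengthened them by lifting when the function is a concave function of a linear form.

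For general integer variables, Li et al. (2026) lifted secant inequalities to obtain facets for concave functions of a linear form. Their set has no indicator variables. Using an indicator to make a linear bound exact at zero is familiar from the perspective cuts of Frangioni and Gentile (2006). For the set considered here, the only earlier proof we know is that of Wang et al. (2025), to whom the secants and most of our tight points are due. We finish the argument with the standard indirect method for facets (Nemhauser and Wolsey 1988, Chapter I.4).

## 2 Problem formulation

Fix one customer, a set of locations $\mathcal I=\{1,\dots,n\}$, and an integer $K\ge2$. A facility at location $i$ covers the customer with probability $p_i\in[0,1]$. Write $q_i=1-p_i$ and $t^+=\max\{t,0\}$, and let $0^0=1$. If $y_i$ facilities are placed at each location $i$ and they act independently, the customer is covered with probability
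$$\Phi(y)=1-\prod_{i\in\mathcal I}q_i^{y_i}.$$
The set studied by Wang et al. (2025) is
$$\mathcal X=\left\{(\eta,y,z)\in\mathbb R\times\mathbb Z_{\ge0}^n\times\{0,1\}^n:\ \eta\le\Phi(y),\ \ z_i\le y_i\le Kz_i\ \ \forall\, i\in\mathcal I\right\}.$$
On $\mathcal X$ we have $z_i=\min\{y_i,1\}$. Whenever an integer vector $y$ is given, $z$ denotes this associated vector.

Let $\mathcal I_{\rm F}=\{i:p_i=1\}$ and $\mathcal I_{\rm P}=\mathcal I\setminus\mathcal I_{\rm F}$. Choose $\mathcal C\subseteq\mathcal I_{\rm P}$ and integers $k_i\in\{1,\dots,K-1\}$ for $i\in\mathcal I_{\rm P}\setminus\mathcal C$, and put $p_{\mathcal C}=\prod_{i\in\mathcal C}q_i$. The corresponding lifted subadditive inequality is
$$\eta\le1-p_{\mathcal C}+p_{\mathcal C}\sum_{i\in\mathcal I}\ell_i(y_i,z_i),\tag{LS}$$
where
$$\ell_i(y_i,z_i)=\begin{cases}
p_iq_i^{k_i}(y_i-k_iz_i)+(1-q_i^{k_i})z_i,& i\in\mathcal I_{\rm P}\setminus\mathcal C,\\
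p_i(y_i-z_i),& i\in\mathcal C,\\
z_i,& i\in\mathcal I_{\rm F}.
\end{cases}$$
The first expression is the function $h_{i,k_i}$ of Wang et al. (2025).

## 3 Validity and strength of the lifted subadditive inequalities

Our base solution is the incidence vector $c$ of $\mathcal C$, which places one facility at each location of $\mathcal C$. For every $i\in\mathcal I$ and every integer $t\ge0$, define
$$u_i(t)=1-q_i^{(t-c_i)^+}\in[0,1].\tag{1}$$
With $t$ facilities at location $i$, this is the probability that those in excess of the base solution cover the customer. We also set $k_i=1$ for $i\in\mathcal C\cup\mathcal I_{\rm F}$. Thus $1\le k_i\le K-1$ and $c_i\in\{0,k_i\}$ for all $i$.

### 3.1 Validity

In all three cases, $\ell_i(\cdot,1)$ is the secant of $u_i$ through $k_i$ and $k_i+1$.

**Lemma 3.1.** *For every $i\in\mathcal I$ and every integer $t\ge0$,*
$$u_i(t)\le\ell_i(t,\min\{t,1\}),\tag{2}$$
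*with equality if $t\in\{0,k_i,k_i+1\}$.*

*Proof.* Both sides vanish at $t=0$. At $t=k_i$ and $t=k_i+1$, their common values are $1-q_i^{k_i}$ and $1-q_i^{k_i+1}$ if $i\notin\mathcal C$, and $0$ and $p_i$ if $i\in\mathcal C$. For $t\ge1$, the right side is affine and the increments $u_i(t+1)-u_i(t)=p_iq_i^{t-c_i}$ are nonincreasing. So the right side minus the left side is a convex sequence on $t\ge1$. It vanishes at two consecutive integers, and is therefore nonnegative. ∎

**Proposition 3.2.** *Inequality (LS) is valid for $\operatorname{conv}(\mathcal X)$.*

*Proof.* For $y\in\{0,\dots,K\}^n$,
$$\begin{aligned}
1-\Phi(y)&\overset{\rm(a)}{\ge}\prod_iq_i^{\max\{y_i,c_i\}}=p_{\mathcal C}\prod_i\bigl(1-u_i(y_i)\bigr)\\
&\overset{\rm(b)}{\ge}p_{\mathcal C}\Bigl(1-\sum_iu_i(y_i)\Bigr)
\overset{\rm(c)}{\ge}p_{\mathcal C}\Bigl(1-\sum_i\ell_i(y_i,z_i)\Bigr).
\end{aligned}\tag{3}$$
Here (a) uses $0\le q_i\le1$, (b) is the union bound $1-\prod_i(1-u_i)=\sum_iu_i\prod_{j<i}(1-u_j)\le\sum_iu_i$, and (c) is Lemma 3.1. Since $\eta\le\Phi(y)$ on $\mathcal X$, inequality (LS) follows. ∎

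### 3.2 The facet property

Call $y\in\{0,\dots,K\}^n$ *tight* if equality holds throughout (3), that is, if $(\Phi(y),y,z)$ lies on the face defined by (LS). Each step has an immediate equality case:

- (a) is an equality if $y\ge c$, and also if $y_f\ge1$ for some $f\in\mathcal I_{\rm F}$, when both sides vanish;
- (b) is an equality if $y$ exceeds $c$ in at most one entry, since at most one $u_i(y_i)$ is then nonzero;
- (c) is an equality if $y_i\in\{0,k_i,k_i+1\}$ for all $i$.

Every vector used in the next proof meets these three conditions. We write $e^i$ for the $i$-th unit vector.

**Theorem 3.3** (Wang et al. 2025, Theorem 4.5). *Assume $\mathcal I_{\rm F}\ne\varnothing$. For every choice of $\mathcal C$ and $(k_i)$ as in Section 2, inequality (LS) defines a facet of $\operatorname{conv}(\mathcal X)$.*

*Proof.* Fix $f\in\mathcal I_{\rm F}$, and suppose that $\alpha^\top y+\beta^\top z$ is constant over all tight $y$.

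1. For any $i$, replacing the $i$-th entry of $c$ by $k_i$ or by $k_i+1$ gives two tight vectors with the same $z$. Hence $\alpha_i=0$.
2. For $i\notin\mathcal C$, comparing either of these with the tight vector $c$ gives $\beta_i=0$.
3. For $i\in\mathcal C$, comparing the tight vectors $e^f$ and $e^f+e^i$ gives $\beta_i=0$.

So the projection of the face to the $(y,z)$-space $\mathbb R^{2n}$ lies in no hyperplane, and the face has dimension at least $2n$. It is a proper face because $\eta$ can be decreased within $\mathcal X$. As $\mathcal X\subseteq\mathbb R^{2n+1}$, it is a facet. ∎

The hypothesis $\mathcal I_{\rm F}\neq\varnothing$ enters only in step 3. Examining that step gives the following complement, proved in Appendix A.

**Proposition 3.4.** *If $\mathcal I_{\rm F}=\varnothing$, the face defined by (LS) has dimension $2n-|\{i\in\mathcal C:p_i>0\}|$. In general, therefore, (LS) defines a facet if and only if $\mathcal I_{\rm F}\ne\varnothing$ or $p_{\mathcal C}=1$.*

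### 3.3 Comparison with the proof of Wang et al. (2025)

The original validity proof takes logarithms and applies the subadditivity of $1-e^\delta$ (their Lemma 4.2). It bounds the terms inside and outside $\mathcal C$ by two separate estimates (Lemma 4.3 and Appendix C). Since the logarithm excludes $p_i=1$, the inequality is obtained on a restriction of $\mathcal X$ (Proposition 4.4) and is then lifted by a further case distinction. In our proof, definition (1) reduces all the terms to one estimate. The union bound, which is the product form of their subadditivity, allows $p_i=1$. The restricted set and the lifting step are therefore unnecessary.

The original facet proof (Appendix D) uses one list of $2n+2$ points for full dimensionality and a table of $2n+1$ points for the face. The reader must substitute the seven families of the table into (LS) and check the affine independence of both lists. Here tightness is read from (3). By varying the locations of $\mathcal I_{\rm F}$ around $c$, like all the others, we treat every coefficient $\alpha_i$ in one step. Each comparison isolates one coefficient, so no rank computation or separate proof of full dimensionality is needed.

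## 4 Conclusions

A lifted subadditive inequality is the union bound taken relative to a base solution, with each term replaced by a secant. Changing the base solution at one location at a time determines every coefficient except those of $z_i$ for $i\in\mathcal C$. A location with full coverage determines these as well. Without such a location, the face loses exactly one dimension for each location of $\mathcal C$ with positive coverage probability.

## Appendix A. Proof of Proposition 3.4

Assume $\mathcal I_{\rm F}=\varnothing$ and let $\mathcal C_+=\{i\in\mathcal C:p_i>0\}$. Let $V$ be the space of pairs $(\alpha,\beta)$ for which $\alpha^\top y+\beta^\top z$ is constant over all tight $y$. The face is the convex hull of the points $(\Phi(y),y,z)$ with $y$ tight, and on it $\eta$ is an affine function of $(y,z)$. Its dimension is therefore $2n-\dim V$.

Let $(\alpha,\beta)\in V$. Steps 1 and 2 in the proof of Theorem 3.3 give $\alpha=0$ and $\beta_i=0$ for $i\notin\mathcal C$. If $i\in\mathcal C\setminus\mathcal C_+$, then $q_i=1$, so equality holds throughout (3) at $c-e^i$. Comparing this vector with $c$ gives $\beta_i=0$.

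If $i\in\mathcal C_+$, then step (a) of (3) is strict whenever $y_i=0$, because $q_i<1$ and every $q_j$ is positive. So $z_i=1$ at every tight vector, and $\beta_i$ is arbitrary. Hence $\dim V=|\mathcal C_+|$, which proves the dimension formula.

The choice $\mathcal C=\varnothing$ gives a proper face of dimension $2n$, so $\operatorname{conv}(\mathcal X)$ has dimension $2n+1$. Thus, when $\mathcal I_{\rm F}=\varnothing$, inequality (LS) defines a facet exactly when $\mathcal C_+=\varnothing$, that is, when $p_{\mathcal C}=1$. Theorem 3.3 covers the case $\mathcal I_{\rm F}\ne\varnothing$. ∎
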